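# How Small Can a Linear Program for Efficient Rank Regression Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tuning-free rank estimator of Wang, Peng, Bradic, Li and Wu (2020) solves a linear program whose loss involves all pairs of the $n$ observations. Those authors suggest keeping only $O(n)$ pairs. We determine the statistical price of this reduction and of every other reduction to a linear program of linear size. Our results concern standard Gaussian designs, errors with finite Fisher information, and losses chosen before the responses are seen. The lower bounds for the oracle fit allow the loss to depend on the design when the number of inactive covariates is much larger than $n$.

Under logistic errors, a loss written with $Kn$ linear inequalities gives an oracle fit whose efficiency relative to the Wilcoxon fit is at most $1-\frac{6}{\pi e}4^{-K}$. No smoothness or asymptotic normality is assumed. Retaining a fraction $1-\delta$ of the Wilcoxon efficiency, for every error density and fixed sparsity, takes about $n/\delta$ pairs, or order $n/\sqrt\delta$ absolute-value terms, or order $n\log(1/\delta)$ general inequalities. Each of these three lower bounds is attained by a completely pivotal loss. For pivotal losses that do not depend on the design, and logistic errors, the same bounds raise the detection threshold of the tuning-free $L_1$-penalized estimator.

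KEY WORDS: Efficiency, Extended formulation, Incomplete U-statistic, Linear programming, Lower bound, Rank regression.

## 1 Introduction

We work with the sparse linear model

$$\mathbf Y=\mathbf X\beta_0+\epsilon, \tag{1}$$

in which $\mathbf X$ is $n\times p$, the errors are independent with common density $f$, and $\beta_0$ has $q$ nonzero coordinates. Wang et al. (2020) estimate $\beta_0$ by adding an $L_1$ penalty to a multiple of the Wilcoxon loss

$$D_W(r)=\sum_{i<j}|r_i-r_j|,\qquad r=\mathbf Y-\mathbf X\beta. \tag{2}$$

This loss is *completely pivotal*: the law of $\nabla D_W(\epsilon)$ is the same for all $f$, so the penalty level can be simulated. A second stage reproduces the oracle fit, that is, the minimizer of (2) on the true support. The oracle fit has efficiency $0.955$ for normal errors and is fully efficient for logistic errors.

Both stages are linear programs, and (2) contributes order $n^2$ inequalities to them. In their Section 4.2, Wang et al. replace (2) by an incomplete U-statistic with $O(n)$ terms and report simulations suggesting that no accuracy is lost. Two questions follow. How much efficiency can the best choice of $O(n)$ pairs retain? Can some entirely different linear program of that size retain all of it?

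Several lines of work bear on these questions. Variances and optimal designs of incomplete U-statistics were studied by Blom (1976) and Lee (1982), and Clémençon et al. (2016) showed that $O(n)$ terms can preserve learning rates. Composite quantile regression (Zou and Yuan, 2008) approaches the Wilcoxon efficiency as its number of levels grows. Fast solvers that apply to (2) include those of Bai and Li (2022) and Chen et al. (2026).

The closest lower bounds come from optimization. Goemans (2015) proved that an *exact* description of the permutahedron, and hence of (2), needs order $n\log n$ inequalities, and attained this order with sorting networks. Ben-Tal and Nemirovski (2001) found the order $n\log(1/\delta)$ for *uniform approximation* of the Euclidean norm. Neither result settles our questions. A statistically efficient loss is not required to approximate (2), and it may be tailored to the design. Chandrasekaran and Jordan (2013) compare the statistical costs of particular convex relaxations, but we know of no earlier bound on regression efficiency that covers all linear programming losses of a given size.

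This paper proves such a bound. For standard Gaussian designs and the other conditions of Section 2.1, the findings are as follows.

- A loss with $Kn$ inequalities has efficiency at most $1-c_f4^{-K}$ relative to the Cramér–Rao bound, provided the score of $f$ has finite entropy. The constant $c_f>0$ is explicit. For sums of $Kn$ absolute values, the deficit is at least of order $K^{-2}$ (Theorem 1).

- With $Kn$ pairs and arbitrary nonnegative weights, the efficiency relative to (2) is at most $K/(K+1)$, whatever $f$ is. For $q>1$ this needs a mild consistency condition (Theorem 2).

- For logistic errors and pivotal losses not depending on the design, these deficits also raise the signal strength at which the first stage selects any variable (Theorem 3).

- For fixed $q$, completely pivotal losses attain the bound for pairs exactly when $2K$ is an integer, and match the other two budgets up to constant factors (Theorem 4 and Corollary 1). One of them uses $Kn$ absolute values and has relative efficiency $K^2/(K^2+1)$ for every $f$.

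The main step is to show that an efficient loss must have a gradient nearly parallel to the whole vector of likelihood scores. A small linear program has few possible gradients, so they act as a codebook for that vector, and Shannon's rate-distortion lower bound applies (Cover and Thomas, 2006). Information losses of this kind are familiar under explicit communication constraints (Barnes et al., 2020). Here the estimator sees all the data, and the constraint comes from the size of the program.

Section 2 states the lower bounds and Section 3 gives the matching constructions. Section 4 compares their sizes numerically, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Lower bounds

### 2.1 Background

A *loss* is a convex piecewise linear function $D:\mathbb R^n\to\mathbb R$ that is bounded below. We use three nested classes.

A loss has *size at most $N$* if

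$$D(r)=\min_z\{\ell(r,z):(r,z)\in Q\}, \tag{3}$$

where $\ell$ is affine and $Q$ is defined by $N$ linear inequalities. Linear equations and auxiliary variables are free of charge.

An *absolute-value loss with $m$ terms* has the form

$$D(r)=\min_{z\in\mathbb R^s}\Big\{\ell_0(r,z)+\sum_{l=1}^m|\ell_l(r,z)|\Big\}, \tag{4}$$

with affine $\ell_l$ and $s=o(n)$. Its size is at most $2m$. Composite quantile regression is an example.

A *pairwise loss with $m$ pairs* is $D(r)=\sum_{i<j}w_{ij}|r_i-r_j|$, where $w_{ij}\ge0$ and at most $m$ weights are nonzero.

Limits are taken as $n\to\infty$. The quantities $p$, $q$, $\beta_0$ and $D$ may vary with $n$, while $f$ is fixed. We write $X_j$ for a column of $\mathbf X$, $x_i^T$ for a row, and $\mathbf X_B$ for the columns indexed by $B$. The conditions are the following.

**(A1)** (Design) The entries of $\mathbf X$ are independent $N(0,1)$. The support $A$ of $\beta_0$ is a uniformly random set of size $q\ge1$. The triple $\mathbf X,\beta_0,\epsilon$ is independent.

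**(A2)** (Errors) The density $f$ is absolutely continuous, with distribution function $F$, score $\psi=-f'/f$ and Fisher information $I=E\psi(\epsilon_1)^2<\infty$.

**(A3)** (Choice of loss) The loss is a measurable function of $\mathbf X$ and of independent auxiliary randomness. If it depends on $\mathbf X$, then $(p-q)/n\to\infty$.

The loss may thus be built with knowledge of $f$. The random support only prevents it from being built with knowledge of $A$.

An *oracle fit* minimizes $D(\mathbf Y-\mathbf X\beta)$ over vectors supported in $A$. Let $J$ be uniform on $A$, and let $\hat\beta^+$ and $\hat\beta^-$ be the supremum and infimum of coordinate $J$ over all oracle fits. The loss has *efficiency $\kappa$* if both $\sqrt{nI}(\hat\beta^\pm-\beta_{0J})$ converge in law to $N(0,1/\kappa)$. For fixed $q$, the Wilcoxon loss has the classical efficiency

$$\kappa_W=12\Big(\int f^2\Big)^2\Big/I,$$

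which equals one for logistic errors.

An arbitrary loss need not give a normal limit. We therefore say that it has *efficiency at most $\kappa$* if, for all $t>0$ and both signs,

$$\liminf_n P\big\{\pm\sqrt{nI}\,(\hat\beta^\pm-\beta_{0J})\ge t\big\}\ge\Phi(-t\sqrt\kappa). \tag{5}$$

This agrees with the first definition whenever that applies. If the oracle fit is unique, (5) and Fatou's lemma give $\liminf nI\,E(\hat\beta_J-\beta_{0J})^2\ge1/\kappa$.

**Remark 1.** Complete pivotality forces piecewise linearity. Let $D$ be any finite convex function such that $\nabla D(\epsilon)$ has the same law $\mu$ for all densities. The order statistics are complete for this family (Lehmann and Romano, 2005). Hence, for each Borel set $E$, the average of $1\{\nabla D(\pi r)\in E\}$ over permutations $\pi$ equals $\mu(E)$ for almost every $r$. All values of $\mu$ are then multiples of $1/n!$. So $\mu$ has finite support, and $D$ is a maximum of finitely many affine functions.

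### 2.2 General linear programs

Put $B=A\setminus\{J\}$, and define the profiled loss $D_B(r)=\min_\theta D(r-\mathbf X_B\theta)$. Let $\boldsymbol\psi=(\psi(\epsilon_1),\dots,\psi(\epsilon_n))^T$. Write $\cos(u,v)=u^Tv/(\|u\|_2\|v\|_2)$, with value zero if either vector vanishes.

The main theorem rests on three lemmas. The first converts efficiency into an angle.

**Lemma 1.** *Assume (A1)–(A3). If $\cos^2(\nabla D_B(\epsilon),\boldsymbol\psi)\le\kappa+o_P(1)$, then $D$ has efficiency at most $\kappa$.*

The second extends the face count used by Goemans (2015) to profiled losses.

**Lemma 2.** *If $D$ has size at most $N$, then $\nabla D_B$ takes at most $2^N$ values. If $D$ has the form (4) with $m\le Kn$ and $K\ge1$, it takes at most $(2eK)^{n+s}$ values.*

Suppose now that $\psi(\epsilon_1)$ has a density with finite differential entropy $h$, and set

$$c_f=\frac{e^{2h}}{2\pi eI}.$$

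This constant is $1$ for normal errors, $6/(\pi e)\approx0.70$ for logistic errors and $\pi/(4e)\approx0.29$ for Cauchy errors. The third lemma is a form of Shannon's bound.

**Lemma 3.** *Let $\mathcal U\subset\mathbb R^n$ be independent of $\epsilon$, with at most $e^{nR+o(n)}$ elements. Then $\max_{u\in\mathcal U}\cos^2(u,\boldsymbol\psi)\le1-c_fe^{-2R}+o_P(1)$.*

**Theorem 1.** *Assume (A1)–(A3), and that $\psi(\epsilon_1)$ has finite differential entropy. Fix $K\ge1$.*

*(i) Every loss of size at most $Kn$ has efficiency at most $1-c_f4^{-K}$.*

*(ii) Every absolute-value loss with at most $Kn$ terms has efficiency at most $1-c_f(2eK)^{-2}$.*

For logistic errors $\kappa_W=1$, so no loss of size $O(n)$ matches (2).

**Remark 2.** Neither the entropy condition nor the dimension condition in (A3) can simply be removed. For double exponential errors the score takes two values, and the loss $\|r\|_1$ has size $2n$ and is fully efficient for fixed $q$. For normal errors and $p=o(n)$, the design-dependent loss $\|(\mathbf X^T\mathbf X)^{-1}\mathbf X^Tr\|_1$ has size $2p=o(n)$. Its oracle fit returns the least squares coordinates and is fully efficient. Theorem 1 shows that such tailoring stops working in high dimensions.

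### 2.3 Incomplete U-statistics

For pairwise losses the angle can be bounded sharply, and for every error density.

**Lemma 4.** *Assume (A2), fix $K>0$ and let $\zeta_n\to0$. For every deterministic sequence of pairwise losses with at most $Kn$ pairs,*

$$\sup\big\{\cos^2(\tilde u,\boldsymbol\psi):\tilde u\in\partial D(r),\ \|r-\epsilon\|_\infty\le\zeta_n\big\}\le\kappa_W\frac K{K+1}+o_P(1).$$

**Theorem 2.** *Assume (A1)–(A3), and let $D$ be a pairwise loss with at most $Kn$ pairs, where $K>0$ is fixed. If $q>1$, assume also that some minimizer $\hat\theta$ of $D(\epsilon-\mathbf X_B\theta)$ satisfies $\|\mathbf X_B\hat\theta\|_\infty=o_P(1)$. Then $D$ has efficiency at most $\kappa_WK/(K+1)$.*

**Remark 3.** The extra condition holds when $q$ is fixed and $\hat\theta=O_P(n^{-1/2})$. For a regular graph with equal weights, the factor $K/(K+1)$ is a routine variance calculation. The theorem shows that it cannot be improved by unequal weights, by observations that occur in very many pairs, or by choosing the pairs from the design.

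### 2.4 The tuning-free first stage

Let $D$ be completely pivotal, and fix $c>1$ and $\alpha_0\in(0,1)$. Following Wang et al. (2020), let $\lambda^*$ be $c$ times the $(1-\alpha_0)$-quantile of $\|\mathbf X^T\nabla D(\epsilon)\|_\infty$ given $\mathbf X$. The first stage minimizes

$$D(\mathbf Y-\mathbf X\beta)+\lambda^*\|\beta\|_1. \tag{6}$$

**Theorem 3.** *Assume (A1), standard logistic errors, $p\to\infty$, $\log q=o(\log p)$ and $q\log p=o(n)$. Let every nonzero coefficient have modulus $ac\sqrt{6\log p/n}$, where $a>0$ is fixed. Let $D$ be deterministic and completely pivotal. For fixed $K\ge1$, put*

$$\kappa=1-\frac{6}{\pi e}4^{-K},\qquad \kappa=1-\frac6{\pi e}(2eK)^{-2}\qquad\text{or}\qquad\kappa=\frac K{K+1},$$

*according as $D$ has at most $Kn$ inequalities, absolute-value terms or pairs.*

*If $a^2\kappa<1$, then $\beta=0$ minimizes (6) with probability at least $1-\alpha_0-o(1)$, and does so uniquely when $\lambda^*>0$. For the full loss $D_W$ and any $a>1$, the probability that $\beta=0$ minimizes (6) tends to zero.*

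Thus, for $1<a<\kappa^{-1/2}$, the full procedure detects a signal that the reduced procedure usually misses.

## 3 Pivotal losses that attain the bounds

### 3.1 Two constructions

For the *block loss*, split the observations into $\lfloor n/k\rfloor$ blocks of fixed size $k\ge2$, discard the remainder, and add up the Wilcoxon losses of the blocks. Ranking within blocks is the idea behind Friedman's test, whose efficiency was computed by van Elteren and Noether (1959). We write each block's loss with a sorting network, as in Goemans (2015).

For the *staggered quantile loss*, fix an integer $K\ge1$. Form $G=\lfloor\sqrt n\rfloor$ groups $\mathcal G_1,\dots,\mathcal G_G$ of size $n_0=\lfloor n/G\rfloor$, again discarding the remainder. With $\rho_\tau(x)=x(\tau-1\{x<0\})$, set

$$D(r)=\frac1K\sum_{g=1}^G\sum_{l=1}^K\min_{z\in\mathbb R}\sum_{i\in\mathcal G_g}\rho_{\tau_{gl}}(r_i-z),\qquad \tau_{gl}=\frac{l-1+v_g}K,\quad v_g=\frac{g-1/2}G. \tag{7}$$

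Each observation meets only $K$ quantile levels, but the levels of all groups together fill the unit interval. This applies dithering, a device from quantization (Schuchman, 1964), to the loss of Zou and Yuan (2008).

The gradients of both losses depend only on ranks, so both are completely pivotal. Both losses are also location invariant and positively homogeneous.

### 3.2 Statistical properties

**Theorem 4.** *Assume (A1) and (A2), with $q$ fixed.*

*(i) The block loss has efficiency $\kappa_W(k-1)/(k+1)$. It has at most $(k-1)n/2$ pairs, and size at most $Cn\log k$ for an absolute constant $C$.*

*(ii) The staggered quantile loss is an absolute-value loss with at most $Kn$ terms. It has efficiency $\kappa_WK^2/(K^2+1)$.*

Taking $k=2K+1$ shows that Theorem 2 is exact whenever $2K$ is an integer. Combining Theorem 4 with Theorems 1 and 2, applied to logistic errors and $q=1$, gives the following.

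**Corollary 1.** *Under (A1) and (A3), require efficiency at least $(1-\delta)\kappa_W$ for every fixed $q$ and every $f$ satisfying (A2). As $\delta\to0$, the smallest budget per observation is*

- *between $1/\delta-1$ and $1/\delta-1/2$ pairs;*
- *of exact order $\delta^{-1/2}$ absolute-value terms;*
- *of exact order $\log(1/\delta)$ linear inequalities.*

*The same statements hold if the loss must also be completely pivotal.*

The block loss also supports the whole two-stage procedure. Divide it by its number of pairs, and let $\hat\beta$ minimize (6). The second stage minimizes $D(\mathbf Y-\mathbf X\beta)+\sum_jp'_\eta(|\hat\beta_j|)|\beta_j|$, where $p_\eta$ is the SCAD penalty. We use only that $p'_\eta(t)=\eta$ for $t\le\eta$ and that $p'_\eta(t)=0$ once $t$ exceeds a fixed multiple of $\eta$.

**Proposition 1.** *Assume (A1), (A2), $p\to\infty$ and $q\log p=o(n)$, and let $k$ be even. On an event of probability at least $1-\alpha_0$, we have $\|\hat\beta-\beta_0\|_2=O_P(\sqrt{q\log p/n})$. If $\sqrt{q\log p/n}\ll\eta\ll\min_{j\in A}|\beta_{0j}|$, then with probability at least $1-\alpha_0-o(1)$ the second-stage minimizers are exactly the oracle fits.*

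## 4 Numerical comparison

Table 1 evaluates the formulas above and involves no simulation. Each absolute value is charged two inequalities. The sorting networks that give the order $n\log k$ have impractically large constants, so the table uses the network of Batcher (1968). For $k=2^t$ it has $(t^2-t+4)2^{t-2}-1$ comparators.

**Table 1.** Inequalities per observation needed to retain a given fraction of the Wilcoxon efficiency.

| Fraction retained | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|
| Best pairwise loss, written pair by pair | 18 | 198 | 1998 | 19998 |
| Staggered quantile loss | 6 | 20 | 64 | 200 |
| Block loss with Batcher's network | 13 | 31 | 58 | 108 |
| Lower bound for every linear program | 1.4 | 3.0 | 4.7 | 6.3 |

At 99 percent, the staggered loss is about a tenth of the size of the best incomplete U-statistic written pair by pair.

## 5 Conclusions and discussions

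For Gaussian designs, a linear program of size $O(n)$ can keep the simulated tuning parameter, the convergence rate and the oracle property of the procedure of Wang et al. (2020). It cannot keep the full efficiency for all error densities. As the budget $K$ per observation grows, the smallest deficit decays like $1/K$ for pairs, like $1/K^2$ for absolute values, and exponentially for general programs.

The results have three limitations. First, they concern the formulation of a loss fixed before the responses are seen. They do not bound the running time of algorithms that adapt to $\mathbf Y$, such as cutting-plane methods or one-step corrections. Second, the lower bounds are proved only for independent Gaussian covariates. Third, the constants are sharp only for pairs. In particular, the best base of the exponential in Theorem 1(i) is not determined.

## References

Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19.

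Bai, X. and Li, Q. (2022). A highly efficient adaptive-sieving-based algorithm for the high-dimensional rank lasso problem. *arXiv:2207.12753*.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Batcher, K. E. (1968). Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 307–314.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika*, 63:573–580.

Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. *Proceedings of the National Academy of Sciences*, 110:E1181–E1190.

Chen, X., Fu, O., Tu, J., and Zhang, Y. (2026). Subgradient methods for nonsmooth sample average approximation. *arXiv:2611.02534*.

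Clémençon, S., Colin, I., and Bellet, A. (2016). Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *Journal of Machine Learning Research*, 17.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11.

Hájek, J., Šidák, Z., and Sen, P. K. (1999). *Theory of Rank Tests*, 2nd ed. Academic Press.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. *arXiv:1107.3806*.

Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. *Annals of Mathematical Statistics*, 34:598–611.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lee, A. J. (1982). On incomplete U-statistics having minimum variance. *Australian Journal of Statistics*, 24:275–282.

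Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12:162–165.

van Elteren, P. and Noether, G. E. (1959). The asymptotic efficiency of the $\chi_r^2$-test for a balanced incomplete block design. *Biometrika*, 46:475–477.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association*, 115:1700–1714.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics*, 36:1108–1126.

## Appendix: Proofs

Condition (A2) implies that $f'$ is integrable, that $f$ is bounded, and that $E[\{2F(\epsilon_1)-1\}\psi(\epsilon_1)]=2\int f^2$. It also gives $\|\boldsymbol\psi\|_2^2=nI+o_P(n)$ and $\|\boldsymbol\psi\|_\infty=o_P(\sqrt n)$.

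We use the classical local asymptotic normality of regression (Hájek et al., 1999, Chapter 7). Fix $t$, put $\tau=t/\sqrt{nI}$, and let $L(\epsilon,x)=\prod_if(\epsilon_i+\tau x_i)/f(\epsilon_i)$ for $x\in\mathbb R^n$. If $g\sim N(0,I_n)$ is independent of $\epsilon$, then

$$\log L(\epsilon,g)=-tV-t^2/2+o_P(1),\qquad V=g^T\boldsymbol\psi/\|\boldsymbol\psi\|_2. \tag{8}$$

**Proof of Lemma 1.** We may assume $p'=p-q+1\gg n$. Indeed, if the loss does not depend on $\mathbf X$, appending independent columns changes neither the hypothesis nor the conclusion. Write $u=\nabla D_B$. This function depends on $\mathbf X$, $B$ and the auxiliary randomness, but not on $J$. Given these variables and $\epsilon$, the index $J$ is uniform on the $p'$ indices outside $B$.

*Step 1: change of measure.* The errors in coordinate $J$ of the oracle fits are the minimizers of the convex function $b\mapsto D_B(\epsilon-bX_J)$. As in Hodges and Lehmann (1963), we locate them by the sign of the derivative. At $b=\tau$ the derivative is almost surely $-X_J^Tu(\epsilon-\tau X_J)$. If it is nonpositive, some minimizer is at least $\tau$.

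Conditionally on everything but the errors, $\epsilon-\tau X_J$ has density $\prod_if(r_i+\tau X_{iJ})$. Hence, for any $T>0$ and $L_T=\min(L,T)$,

$$P(\hat\beta^+-\beta_{0J}\ge\tau)\ge E\Big[\frac1{p'}\sum_{j\notin B}1\{X_j^Tu(\epsilon)\ge0\}\,L_T(\epsilon,X_j)\Big]. \tag{9}$$

*Step 2: removing the dependence on the design.* Given $(\epsilon,B)$, the columns $X_j$, $j\notin B$, are independent $N(0,I_n)$ vectors. For each $y$, the sets

$$\{x:x^Tv\ge0,\ L(\epsilon,x)>y\},\qquad v\in\mathbb R^n,$$

form a class of VC dimension at most $n$. The expected supremum, over such a class, of the difference between empirical and true probabilities is at most $C\sqrt{n/p'}$ (Vershynin, 2018, Section 8.3). Integrate this over $0<y<T$. Because the bound is uniform in $v$, it applies to $v=u(\epsilon)$, however that vector depends on $\mathbf X$. So (9) is at least

$$E\big[1\{g^Tu(\epsilon)\ge0\}L_T(\epsilon,g)\big]-CT\sqrt{n/p'},$$

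where $g\sim N(0,I_n)$ is independent of everything else.

*Step 3: a Gaussian calculation.* By (8) and boundedness, $L_T(\epsilon,g)$ may be replaced by $\min(e^{-tV-t^2/2},T)$ at a cost of $o(1)$. Removing the truncation costs at most $E(e^{-tV-t^2/2}-T)_+$. This tends to zero as $T\to\infty$, since $V$ is standard normal.

Put $R_n=\cos(u(\epsilon),\boldsymbol\psi)$ and condition on all variables except $g$. If $u(\epsilon)\ne0$, then $g^Tu(\epsilon)/\|u(\epsilon)\|_2$ and $V$ are jointly normal with unit variances and correlation $R_n$. Therefore

$$E_g\big[1\{g^Tu(\epsilon)\ge0\}e^{-tV-t^2/2}\big]=\Phi(-tR_n).$$

If $u(\epsilon)=0$, the left side equals one. Letting $n\to\infty$ and then $T\to\infty$ proves (5) for the upper sign. For the lower sign, repeat the argument with $-X_j$ in place of $X_j$. □

**Proof of Lemma 2.** In both cases $D(r)=\min_zH(r,z)$, where the domain of $H$ is partitioned into *cells*. A cell is defined by linear equations and strict linear inequalities, and $H$ is affine on each cell.

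In (3), a cell consists of the points of $Q$ with a given set of tight inequalities, so there are at most $2^N$ cells.

In (4), a cell consists of the points of $\mathbb R^d$, $d=n+s$, at which $\ell_1,\dots,\ell_m$ have given signs in $\{-,0,+\}$. A cell of codimension $j$ spans a flat cut out by $j$ of the hyperplanes. The other hyperplanes divide this flat into at most $\sum_{i\le d-j}\binom{m-j}i$ regions. The number of cells is therefore at most

$$\sum_{i+j\le d}\binom mj\binom{m-j}i=\sum_{l\le d}2^l\binom ml\le(2K)^d\sum_{l\le d}\frac{d^l}{l!}\le(2eK)^d.$$

The function $H_B(r,\theta,z)=H(r-\mathbf X_B\theta,z)$ is affine on the preimages of these cells, which are again cells. Since $D$ is bounded below, $D_B(r)=\min_{\theta,z}H_B(r,\theta,z)$ is finite, attained, convex and piecewise linear.

Let $a(r)$ be an affine function that agrees with $D_B$ on an open set. Then $H_B-a\ge0$. Cells are relatively open and convex, so on each cell $H_B-a$ vanishes everywhere or nowhere. Its zero set projects onto a subset of $r$-space containing an open set. Hence some cell on which it vanishes has a projection with nonempty interior, and that cell determines $a$. So $D_B$ has no more affine pieces than there are cells. □

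**Proof of Lemma 3.** Fix $\rho\in(0,1)$ with $1-\rho^2<c_fe^{-2R}$, and let $\nu>0$. By the law of large numbers, with probability tending to one, the joint density of $\boldsymbol\psi$ at its observed value is at most $e^{-n(h-\nu)}$, and $\|\boldsymbol\psi\|_2/\sqrt{nI}$ is within $\nu$ of one.

If in addition $|\cos(u,\boldsymbol\psi)|\ge\rho$, then $\boldsymbol\psi$ is within distance $\sqrt{nI}(\sqrt{1-\rho^2}+\nu)$ of one of the points $\pm\rho\sqrt{nI}\,u/\|u\|_2$. A ball of radius $b\sqrt n$ has volume at most $(2\pi eb^2)^{n/2}$. Conditioning on $\mathcal U$, a union bound gives

$$P\Big(\max_{u\in\mathcal U}|\cos(u,\boldsymbol\psi)|\ge\rho\Big)\le o(1)+2e^{nR+o(n)}\Big\{\frac{e^{2\nu}(\sqrt{1-\rho^2}+\nu)^2}{c_f}\Big\}^{n/2}.$$

For small $\nu$ this tends to zero. □

**Proof of Theorem 1.** The set of values of $\nabla D_B$ is independent of $\epsilon$. By Lemma 2, we may apply Lemma 3 to it with $R=K\log2$ in case (i) and $R=\log(2eK)$ in case (ii). Lemma 1 completes the proof. □

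**Proof of Lemma 4.** The zero loss is trivial. Otherwise rescale so that $\sum_{i<j}w_{ij}=n$, and put $w_{ji}=w_{ij}$, $d_i=\sum_{j\ne i}w_{ij}$ and $d^*=\max_id_i\ge2$. Let

$$Z_i=2F(\epsilon_i)-1,\qquad s_{ij}=\operatorname{sign}(\epsilon_i-\epsilon_j),\qquad t_{ij}=s_{ij}-Z_i.$$

Given $\epsilon_i$, the variables $t_{ij}$, $j\ne i$, are independent with mean zero. Also $EZ_i^2=1/3$ and $Et_{ij}^2=2/3$. The gradient $u=\nabla D(\epsilon)$ has entries

$$u_i=\sum_jw_{ij}s_{ij}=d_iZ_i+\sum_jw_{ij}t_{ij}.$$

Every $\tilde u$ in the statement satisfies $\|\tilde u\|_1\le2n$ and

$$\|\tilde u-u\|_1\le4\sum_{i<j}w_{ij}1\{|\epsilon_i-\epsilon_j|\le2\zeta_n\}=O_P(n\zeta_n). \tag{10}$$

All estimates below are uniform in $\tilde u$. It suffices to prove the claim along a subsequence of any given subsequence, so assume that $d^*/n$ converges.

*Case 1: the limit is positive.* Relabel so that $d_1\ge d_2\ge\cdots$, which gives $w_{ij}\le d_j\le2n/j$. Along a further subsequence, $w_{ij}/n\to\omega_{ij}$ and $d_i/n\to\delta_i+\sum_j\omega_{ij}$ for all $i,j$, where $\delta_i\ge0$. The variance of $n^{-1}\sum_{j>l}w_{ij}t_{ij}$ is at most $4/l$. Hence, in probability,

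$$u_i/n\to\bar u_i=\delta_iZ_i+\sum_j\omega_{ij}s_{ij}.$$

If some $\delta_i>0$, then $\bar u_i$ is strictly increasing in $Z_i$, and so is almost surely nonzero. If all $\delta_i=0$, then some $\omega_{1j}>0$, and $\sum_i\bar u_iZ_i=\sum_{i<j}\omega_{ij}|Z_i-Z_j|>0$ almost surely.

In both situations $\bar u\ne0$ almost surely, and (10) gives $n/\|\tilde u\|_2=O_P(1)$. Since $|\tilde u^T\boldsymbol\psi|\le2n\|\boldsymbol\psi\|_\infty=o_P(n^{3/2})$, the cosine tends to zero.

*Case 2: $d^*=o(n)$.* Choose $\Delta\to\infty$ with $\Delta^7\le n/d^*$ and $\Delta\zeta_n\to0$. Let $S$ be the set of observations that occur in more than $\Delta$ pairs, so that $|S|\le2Kn/\Delta=o(n)$. Let $\Gamma$ be the graph formed by the pairs with both ends outside $S$.

Call a random vector $v$ *local* if $\|v\|_\infty=O(\Delta)$ and each $v_i$ depends only on the errors at $i$ and at its neighbors in $\Gamma$. In the sum

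$$u^Tv=\sum_{i<j}w_{ij}s_{ij}(v_i-v_j),$$

a given term can be correlated only with terms that have an endpoint in a set of $O(\Delta^2)$ observations. Those terms have total weight $O(\Delta^2d^*)$. Thus $\operatorname{Var}(u^Tv)=O(\Delta^4nd^*)=o(n^2)$. Similarly $\operatorname{Var}\|v\|_2^2=O(\Delta^6n)=o(n^2)$. With (10), this yields

$$\tilde u^Tv=E(u^Tv)+o_P(n),\qquad\|v\|_2^2=E\|v\|_2^2+o_P(n). \tag{11}$$

First take $v_i=\psi(\epsilon_i)1\{|\psi(\epsilon_i)|\le\Delta\}$. Then $\|\boldsymbol\psi-v\|_2=o_P(\sqrt n)$ and $E(u^Tv)=4n\int f^2+o(n)$. Hence

$$|\cos(\tilde u,\boldsymbol\psi)|\le\frac{4n\int f^2+o_P(n)}{\sqrt{nI}\,\|\tilde u\|_2}+o_P(1). \tag{12}$$

It remains to bound $\|\tilde u\|_2$ from below. Pass to a subsequence along which $n^{-1}\sum_{i\in S}d_i$ converges. If the limit is positive, take $v_i=Z_i1\{i\in S\}$. Then $E(u^Tv)=\sum_{i\in S}d_i/3$ and $\|v\|_2=o(\sqrt n)$. So $\|\tilde u\|_2/\sqrt n\to\infty$ in probability, and the cosine tends to zero.

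If the limit is zero, $\Gamma$ carries weight $n-o(n)$. Take $v_i=2Z_i+K^{-1}\sum_{j:\{i,j\}\in\Gamma}t_{ij}$. Since $\Gamma$ has at most $Kn$ edges,

$$E(u^Tv)=\frac{4n}3\Big(1+\frac1K\Big)-o(n),\qquad E\|v\|_2^2\le\frac{4n}3\Big(1+\frac1K\Big).$$

By (11) and the Cauchy–Schwarz inequality, $\|\tilde u\|_2^2\ge\frac{4n}3(1+1/K)-o_P(n)$. Substituting in (12) proves the lemma. □

**Proof of Theorem 2.** Choose $\zeta_n\to0$ with $P(\|\mathbf X_B\hat\theta\|_\infty>\zeta_n)\to0$. We have $D(r-\mathbf X_B\hat\theta)\ge D_B(r)$ for all $r$, with equality at $r=\epsilon$. Hence $\nabla D_B(\epsilon)\in\partial D(\epsilon-\mathbf X_B\hat\theta)$.

Lemma 4 holds for every deterministic sequence of weights, and therefore uniformly over the weights. It thus holds for random weights independent of $\epsilon$. Now apply Lemma 1. □

**Proof of Theorem 3.** Condition on $\beta_0$, and put $u=\nabla D(\mathbf Y)$ and $b_n=\sqrt{2\log p}$. Zero minimizes (6) if and only if $\|\mathbf X^Tu\|_\infty\le\lambda^*$, and it is the only minimizer if the inequality is strict.

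*Inactive columns.* The $Y_i$ are independent with a common density. So $u$ has the pivotal law, and it is independent of $\mathbf X_{A^c}$. The quantile computed from the inactive columns alone is at most $\lambda^*/c$. Therefore

$$P\big(c\|\mathbf X_{A^c}^Tu\|_\infty\le\lambda^*\big)\ge1-\alpha_0,\qquad\|\mathbf X_{A^c}^Tu\|_\infty=\{1+o_P(1)\}b_n\|u\|_2. \tag{13}$$

*Active columns.* Given $\mathbf Y$, the rows of $\mathbf X_A$ are independent, with densities proportional to $e^{-\|x\|_2^2/2}f(Y_i-x^T\beta_{0A})$. Under a standard normal density multiplied by a log-concave function, centered linear forms of unit norm are sub-Gaussian with variance proxy one (Ledoux, 2001). Gaussian integration by parts gives $E(X_{ij}\mid\mathbf Y)=\beta_{0j}\mu_i$, where $\mu_i=E\{\psi(\epsilon_i)\mid Y_i\}$. Hence

$$\max_{j\in A}|X_j^Tu-\beta_{0j}\mu^Tu|=O_P\big(\sqrt{\log(2q)}\big)\|u\|_2.$$

Let $F_Y$ be the distribution function of $Y_1$. The variables $\epsilon_i'=F^{-1}(F_Y(Y_i))$ are independent and logistic. Denote their score vector by $\boldsymbol\psi'$. For the logistic law, $\psi=2F-1$, $I=1/3$ and $F$ is $\frac14$-Lipschitz. Thus

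$$|\psi(\epsilon_i)-\psi(\epsilon_i')|\le\tfrac12\big(|x_i^T\beta_0|+E|x_i^T\beta_0|\big).$$

By Jensen's inequality, $E\|\mu-\boldsymbol\psi'\|_2^2\le n\|\beta_0\|_2^2=o(n)$. It follows that

$$\|\mathbf X_A^Tu\|_\infty=cb_n\|u\|_2\big\{a|\cos(u,\boldsymbol\psi')|+o_P(1)\big\}. \tag{14}$$

*Conclusion.* We have $\cos^2(u,\boldsymbol\psi')\le\kappa+o_P(1)$. For the first two classes this follows from Lemmas 2 and 3, with $B$ empty. For pairwise losses it follows from Lemma 4, since $u=\nabla D(\epsilon')$. If $a^2\kappa<1$, then (13) and (14) give $\|\mathbf X^Tu\|_\infty\le\lambda^*$ with probability at least $1-\alpha_0-o(1)$, strictly so when $\lambda^*>0$.

For $D_W$, the vector $u$ is proportional to the centered ranks of $\epsilon'$, so $\cos(u,\boldsymbol\psi')\to1$ in probability. Its norm is deterministic. A Gaussian union bound and Markov's inequality then give $\lambda^*\le\{1+o_P(1)\}cb_n\|u\|_2$. For $a>1$, (14) exceeds $\lambda^*$ with probability tending to one. □

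**Proof of Theorem 4.** *Sizes.* The counts of pairs and terms are immediate, since $\rho_\tau(x)=|x|/2+(\tau-1/2)x$ and (7) has $GK=o(n)$ auxiliary variables.

For one block, take a sorting network with $C_k=O(k\log k)$ comparators (Ajtai et al., 1983). Represent a comparator with inputs $y,y'$ and outputs $y_-,y_+$ by the constraints

$$y_-+y_+=y+y',\qquad y_+\ge y,\qquad y_+\ge y'.$$

Require the final outputs to satisfy $z_1\le\dots\le z_k$, and minimize $\sum_l(2l-k-1)z_l$. On ordered vectors this objective equals $D_W(z)$.

At each comparator, $(y,y')$ is a convex combination of $(y_-,y_+)$ and $(y_+,y_-)$. Since $D_W$ is convex and symmetric, it cannot decrease along the network. Exact comparisons are feasible and leave it unchanged. The minimum is therefore the Wilcoxon loss of the block, and $2C_k+k-1$ inequalities were used.

*Efficiency.* For $\gamma\in\mathbb R^q$, let $T_n(\gamma)=n^{-1/2}\mathbf X_A^T\nabla D(\epsilon-n^{-1/2}\mathbf X_A\gamma)$. We show for each loss that

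$$T_n(\gamma)=T_n(0)-b\gamma+o_P(1),\qquad T_n(0)\Rightarrow N(0,\sigma^2I_q), \tag{15}$$

with $b>0$. Integrating the monotone derivative along the segment from $0$ to $\gamma$ then gives

$$D(\epsilon-n^{-1/2}\mathbf X_A\gamma)-D(\epsilon)=-\gamma^TT_n(0)+b\|\gamma\|_2^2/2+o_P(1).$$

All minimizers of a convex process with such a pointwise expansion equal $T_n(0)/b+o_P(1)$ (Hjort and Pollard, 2011). So the efficiency is $b^2/(I\sigma^2)$. Below, $x_i^T$ denotes a row of $\mathbf X_A$.

(i) Here $T_n$ is a sum over independent blocks. The gradient within a block is a permutation of $(2l-k-1)_{l\le k}$, so $\sigma^2=(k^2-1)/3$. The density of $\epsilon_i-\epsilon_j$ is bounded and continuous, with value $\int f^2$ at zero. Hence

$$E\big[(x_i-x_j)\operatorname{sign}\{\epsilon_i-\epsilon_j-n^{-1/2}(x_i-x_j)^T\gamma\}\big]=-4n^{-1/2}\gamma\int f^2+o(n^{-1/2}).$$

The variance of $T_n(\gamma)-T_n(0)$ tends to zero by dominated convergence. Thus (15) holds with $b=2(k-1)\int f^2$, which gives the stated efficiency.

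(ii) Put $\varphi_g(y)=K^{-1}\sum_l(\tau_{gl}-1\{y\le\tau_{gl}\})$. Let $u^\circ(r)$ have entries $\varphi_g(F(r_i))$ for $i\in\mathcal G_g$, and zero for discarded observations.

For each group and level $\tau$, the gradient of the corresponding minimum in (7) differs from $\tau-1\{F(\epsilon_i)\le\tau\}$ at no more than

$$\big|\#\{i\in\mathcal G_g:F(\epsilon_i)\le\tau\}-n_0\tau\big|+1$$

indices, and by at most one at each. So $E\|\nabla D(\epsilon)-u^\circ(\epsilon)\|_2^2=O(G\sqrt{n_0})=o(n)$. By independence, $\mathbf X_A^T\{\nabla D(\epsilon)-u^\circ(\epsilon)\}=o_P(\sqrt n)$.

By (8), the law of $(\mathbf X_A,\epsilon-n^{-1/2}\mathbf X_A\gamma)$ is contiguous to that of $(\mathbf X_A,\epsilon)$. We may therefore replace $\nabla D$ by $u^\circ$ in $T_n(\gamma)$, obtaining a sum of independent terms.

The average of the $\varphi_g(y)$ over $g$ converges uniformly to $y-1/2$. The norm $\|f(\cdot+t)-f-tf'\|_1$ is $o(t)$ and is at most $2|t|\|f'\|_1$. So the mean of the sum tends to

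$$-\gamma\,E[\{F(\epsilon_1)-1/2\}\psi(\epsilon_1)]=-\gamma\int f^2.$$

The variance of its increment from $0$ to $\gamma$ tends to zero, because each $\varphi_g\circ F$ has $K$ jumps and $f$ is bounded. Thus $b=\int f^2$.

Finally, let $U$ be uniform on $(0,1)$. The count $\sum_l1\{U>\tau_{gl}\}$ is distributed as a uniform variable on $\{0,\dots,K-1\}$ plus an independent Bernoulli$(1-v_g)$ variable. Its variance is $(K^2-1)/12+v_g(1-v_g)$. The average of $v_g(1-v_g)$ tends to $1/6$. Lindeberg's theorem gives (15) with $\sigma^2=(K^2+1)/(12K^2)$, and the efficiency is $\kappa_WK^2/(K^2+1)$. □

**Proof of Proposition 1.** We adapt the argument of Wang et al. (2020). Since $k$ is even, the pairs split into $k-1$ matchings. So $D$ is an average of $k-1$ empirical means, each over order $n$ independent pairs. Given $\mathbf X$, each matching contributes a Rademacher sum to $X_j^T\nabla D(\epsilon)$. The variances of these sums are $O_P(1/n)$ uniformly in $j$, because $\log p=o(n)$. Hoeffding's inequality gives $\lambda^*=O_P(\sqrt{\log p/n})$.

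The event $\lambda^*\ge c\|\mathbf X^T\nabla D(\epsilon)\|_\infty$ has probability at least $1-\alpha_0$. On it, the subgradient inequality places $\hat\beta-\beta_0$ in the cone $\|\gamma\|_1\le\frac{2c}{c-1}\sqrt q\|\gamma\|_2$.

Put $r_n=\sqrt{q\log p/n}$. For $\gamma$ in this cone with $\|\gamma\|_2=t\to0$, the increment $D(\epsilon-\mathbf X\gamma)-D(\epsilon)$ has mean $\{2\int f^2+o(1)\}t^2$. Symmetrization and contraction (Vershynin, 2018), applied to each matching, bound its largest deviation from the mean by $O_P(tr_n)$. The change in the penalty is also $O_P(tr_n)$. When $t$ is a large multiple of $r_n$, the objective at every such $\gamma$ therefore exceeds its value at $\gamma=0$, with probability as close to one as desired. Convexity gives the first claim.

With probability at least $1-\alpha_0-o(1)$, the second-stage weights are then zero on $A$ and equal to $\eta$ off $A$. Let $\hat\beta^o$ be an oracle fit, and let $\hat u\in\partial D(\mathbf Y-\mathbf X\hat\beta^o)$ satisfy $\mathbf X_A^T\hat u=0$. Choose both without using $\mathbf X_{A^c}$. Since $\|\hat u\|_2=O(n^{-1/2})$, we have $\|\mathbf X_{A^c}^T\hat u\|_\infty=O_P(\sqrt{\log p/n})=o_P(\eta)$. For every $\beta$,

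$$D(\mathbf Y-\mathbf X\beta)+\eta\|\beta_{A^c}\|_1\ge D(\mathbf Y-\mathbf X\hat\beta^o)+\big(\eta-\|\mathbf X_{A^c}^T\hat u\|_\infty\big)\|\beta_{A^c}\|_1.$$

Hence the second-stage minimizers are exactly the oracle fits. □
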